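# A Short Deterministic Proof that the k-Disc Kernel Distinguishes Planarity, Connectivity and Triangle-Freeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kriege, Morris, Rey and Sohler showed that the $k$-disc kernel distinguishes connectivity, triangle-freeness and planarity in bounded-degree graphs. For planarity they invoke a theorem of Benjamini, Schramm and Shapira, which carries the whole difficulty. We give a short proof of all three statements. Its only outside ingredient is the classical planar separator theorem. We name an explicit set of discs that is rare in every planar graph and frequent in every graph far from planar. The proof uses one inequality for edge boundaries and the pigeonhole principle. It needs no randomness, no local algorithm and no graph limits.

## 1 Introduction

Graph kernels compare graphs through feature vectors, and a basic question is which graph properties these vectors reflect. In the framework of Kriege *et al.* [2018], a kernel *distinguishes* a property if graphs with the property and graphs far from it are separated by an angle that does not shrink with the graph size. Their main result, Theorem 5.4, states that the kernel counting local neighborhoods distinguishes connectivity, triangle-freeness and planarity.

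The first two properties have visible local obstructions, namely small components and triangles. Planarity is harder, because a graph can be far from planar although all its small neighborhoods are trees. We show that planarity can nevertheless be treated in the same way as the other two. The obstruction is a vertex that lies in no small planar *core*, where a core is a set whose balance of boundary against size cannot be improved by passing to a subset.

### 1.1 Related Work

Kriege *et al.* [2018] combine three lemmas on vectors with counting arguments of Goldreich and Ron [2002] and with a theorem of Benjamini *et al.* [2010]. The latter says that planar graphs and graphs far from planar have different disc frequencies; see also [Schramm, 2008]. Its proof starts from a separator partition of the planar graph. It averages the partition over neighborhood types, finds a radius at which these averages are consistent, and rounds them to a random partition of the other graph.

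Hassidim *et al.* [2009] introduced a simpler route through *partition oracles*, which compute a random partition locally. One construction repeatedly removes small sets with small boundary. Another repeatedly contracts heavy edges [Czygrinow *et al.*, 2008; Levi and Ron, 2015]. The simplest removal rule we know is that of Amiri *et al.* [2026, Section 6.3], which works in rounds and uses fresh random bits to keep the removed sets disjoint. To obtain the kernel theorem from any of these, one analyzes an iterated procedure, bounds the range of its dependencies, and averages over its random choices. Kumar *et al.* [2019] take a different approach based on random walks.

We borrow two ideas from other areas. Cores and their behavior under unions (Lemma 3.2) come from the work of Virág [2000] on anchored expansion, where they appear, with a strict inequality, as *isolated cores*. The pigeonhole step in Lemma 3.4 is a deterministic form of *backwards analysis* from computational geometry [Seidel, 1993]. To our knowledge, their use for certifying closeness to planarity is new.

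### 1.2 Our Contribution

We prove the theorem of Kriege *et al.* in full, with the following simplifications.

- For planarity, a yes/no condition that is read directly from a disc replaces the random local procedure (see Definition 3.1). There are no rounds to analyze and no dependencies to track.
- Two short counting arguments show that this condition separates planar graphs from graphs far from planar (see Lemmas 3.3 and 3.4).
- One application of the Cauchy–Schwarz inequality replaces the three vector lemmas (see Lemma 4.1).

The proof also gives the explicit radius $k=O(\varepsilon^{-4}\log^2(1/\varepsilon))$ for planarity, independent of the degree bound (see Theorem 4.2).

## 2 Preliminaries

Graphs are finite, simple and undirected. For a vertex set $S$ of a graph $G$, we write $G[S]$ for the induced subgraph and $\partial S$ for the set of edges with exactly one end in $S$. Checking the contribution of each edge gives
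$$|\partial(S\cup U)|+|\partial(S\cap U)|\le|\partial S|+|\partial U|. \tag{1}$$

We cite a single result, the planar separator theorem in its form for small components. It says nothing about discs or about non-planar graphs, and it is also the starting point of Benjamini *et al.* [2010].

**Theorem 2.1** ([Lipton and Tarjan, 1980]). *There is an absolute constant $c$ such that, for every integer $k\ge1$, every planar graph on $n$ vertices has a set of at most $cn/\sqrt k$ vertices whose removal leaves only components with at most $k$ vertices.*

### 2.1 Definitions from Property Testing

From now on, all graphs have maximum degree at most $d\ge 1$. A graph on $n$ vertices is *$\varepsilon$-far* from a property if more than $\varepsilon dn$ edge insertions and deletions are needed to turn it into a graph of maximum degree at most $d$ that has the property.

### 2.2 The k-Disc Kernel

The *$k$-disc* of a vertex $v$ is the subgraph induced by the vertices at distance at most $k$ from $v$, rooted at $v$. Discs are compared by root-preserving isomorphisms, as in [Benjamini *et al.*, 2010; Newman and Sohler, 2013]. The number $N=N(d,k)$ of their isomorphism types is finite.

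The vector $\mathrm{freq}_G(k)\in\mathbb R^N$ records, for each type, the fraction of vertices of $G$ whose $k$-disc has that type. The *$k$-disc kernel* is the inner product of these vectors, and its normalized version is
$$\hat\kappa(G,H)=\frac{\langle \mathrm{freq}_G(k),\mathrm{freq}_H(k)\rangle}{\|\mathrm{freq}_G(k)\|_2\,\|\mathrm{freq}_H(k)\|_2}.$$

**Definition 2.2** ([Kriege *et al.*, 2018]). Given $\varepsilon>0$ and $d$, the $k$-disc kernel *distinguishes* a property if there is a $\delta>0$, independent of $n$, such that $\hat\kappa(G,H)\le1-\delta$ whenever $G$ and $H$ have $n$ vertices, $G$ has the property, and $H$ is $\varepsilon$-far from it.

## 3 A Local Obstruction to Planarity

In this section we fix an integer $k\ge1$ and a real number $\eta>0$. For a vertex set $S$ of a graph $G$, let
$$f(S)=|\partial S|-\eta|S|.$$

**Definition 3.1.** A set $S$ is a *core* if $f(S)\le f(T)$ for all $T\subseteq S$. A vertex $v$ is *covered* if it lies in a core $S$ such that $|S|\le k$, the graph $G[S]$ is planar, and all of $S$ is within distance $k-1$ of $v$. Otherwise, $v$ is *exposed*.

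The $k$-disc of $v$ contains every edge with an end within distance $k-1$ of $v$. Hence its type determines whether $v$ is exposed.

The useful feature of cores is that their unions have small boundary, however they overlap.

**Lemma 3.2.** *Every union $U$ of cores satisfies $|\partial U|\le\eta|U|$.*

*Proof.* For any set $U$ and any core $S$, inequality (1) gives
$$f(U\cup S)\le f(U)+f(S)-f(S\cap U)\le f(U).$$
Start from $f(\emptyset)=0$ and add the cores one at a time. □

Next, we show that planar graphs have few exposed vertices.

**Lemma 3.3.** *A planar graph $G$ on $n$ vertices has at most $(1+d/\eta)\,cn/\sqrt k$ exposed vertices.*

*Proof.* Let $C$ be the set given by Theorem 2.1. In each component $P$ of $G-C$, choose a subset $S$ that minimizes $f$, with boundaries taken in $G$. Then $S$ is a core. Since $P$ is connected and planar and has at most $k$ vertices, every vertex of $S$ is covered. Moreover, $f(S)\le f(P)$ gives $\eta|P\setminus S|\le|\partial P|$. Every edge of $\partial P$ ends in $C$, so the number of exposed vertices is at most
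$$|C|+\sum_P|\partial P|/\eta\le(1+d/\eta)\,|C|. \qquad\square$$

Conversely, a graph with few exposed vertices is close to planar.

**Lemma 3.4.** *A graph $H$ with $n$ vertices, $b$ of them exposed, can be made planar by deleting at most $\eta n(1+\ln k)+db/2$ edges.*

*Proof.* For each covered vertex, list one core as in Definition 3.1. The list has $m\le n$ entries, which we discard one at a time while marking edges. All boundaries refer to $H$.

When $i$ entries remain, let $U_i$ be their union, so that $|U_i|\le\min(ik,n)$. The *private part* of an entry consists of its vertices that lie in no other remaining entry. The $i$ private parts are disjoint, and each edge of $\partial U_i$ has only one end in $U_i$. By the pigeonhole principle and Lemma 3.2, some private part $A_i$, possibly empty, therefore meets at most
$$|\partial U_i|/i\le\eta\min(k,n/i)$$
edges of $\partial U_i$. Mark the edges of $\partial U_i$ that meet $A_i$ and discard the corresponding entry. Then $U_{i-1}=U_i\setminus A_i$.

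The sets $A_1,\dots,A_m$ and $A_{m+1}=V(H)\setminus U_m$ partition $V(H)$, and $U_i=A_1\cup\dots\cup A_i$. An edge between $A_i$ and $A_j$ with $i<j$ lies in $\partial U_i$ and meets $A_i$, so it is marked. The number of marked edges is at most
$$\eta\sum_{i=1}^{n}\min(k,n/i)\le\eta\int_0^n\min(k,n/x)\,\mathrm dx=\eta n(1+\ln k).$$

All vertices of $A_{m+1}$ are exposed, so this set spans at most $db/2$ edges. Delete these and the marked edges. What remains is the disjoint union of isolated vertices and the graphs $H[A_1],\dots,H[A_m]$. Each of these is planar, being a subgraph of a listed core. □

## 4 Properties Distinguishable by the k-Disc Kernel

One lemma turns a difference in frequencies into an angle for all three properties.

**Lemma 4.1.** *Let $\mathcal B$ be a set of $k$-disc types. If the fraction of vertices whose disc is in $\mathcal B$ is larger in $H$ than in $G$ by at least $\gamma>0$, then $\hat\kappa(G,H)\le1-\gamma^2/(2N)$.*

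*Proof.* Let $x=\mathrm{freq}_G(k)$ and $y=\mathrm{freq}_H(k)$, and put $\hat x=x/\|x\|_2$ and $\hat y=y/\|y\|_2$. Let $\alpha\in[0,1]$ be the fraction in $G$. Let $z\in\mathbb R^N$ have entries $1-\alpha$ on $\mathcal B$ and $-\alpha$ elsewhere. Then $\langle z,x\rangle=0$ and $\langle z,y\rangle\ge\gamma$. Since $\|y\|_2\le\|y\|_1=1$, the Cauchy–Schwarz inequality gives
$$\gamma\le\langle z,\hat y-\hat x\rangle\le\sqrt N\,\|\hat y-\hat x\|_2 .$$
The claim follows from $\hat\kappa(G,H)=1-\|\hat y-\hat x\|_2^2/2$. □

We can now prove Theorem 5.4 of Kriege *et al.* [2018]. The counting in the first two parts follows Goldreich and Ron [2002].

**Theorem 4.2.** *For all $\varepsilon>0$ and $d\ge1$, the $k$-disc kernel distinguishes*

1. *connectivity for every $k\ge4/(\varepsilon d)$,*
2. *triangle-freeness for every $k\ge1$, and*
3. *planarity for every $k\ge k_0(\varepsilon)$, where $k_0(\varepsilon)=O(\varepsilon^{-4}\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

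*Proof.* Let $G$ have the property and let $H$ be $\varepsilon$-far from it, both on $n$ vertices. By Lemma 4.1, it suffices to find a set $\mathcal B$ with a gap $\gamma$ that does not depend on $n$.

1. Suppose that $H$ has $r$ components. Then at most $2r$ modifications make it connected within the degree bound. Indeed, for $d\ge2$, delete one cycle edge from each component that is not a tree. Each component stays connected and can now take two new edges: at the ends of the deleted edge, at two leaves, or at its only vertex. Join the components in a row. For $d=1$, since $G$ is connected and $H$ is not, we have $n=2$ and one insertion suffices.

   Hence $r>\varepsilon dn/2$. At most $n/k\le\varepsilon dn/4$ components have more than $k$ vertices, and none has $n$ vertices. Let $\mathcal B$ consist of the discs with fewer than $\min(k+1,n)$ vertices. Then more than $\varepsilon dn/4$ vertices of $H$ have their disc in $\mathcal B$. No vertex of $G$ does, since a $k$-disc of a connected graph is the whole graph or contains a path of length $k$. Take $\gamma=\varepsilon d/4$.

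2. Let $\mathcal B$ consist of the discs that contain a triangle. None of them occurs in $G$. Deleting all edges at vertices that lie in a triangle makes $H$ triangle-free, so there are more than $\varepsilon n$ such vertices. Their discs are in $\mathcal B$. Take $\gamma=\varepsilon$.

3. Set $\eta=\varepsilon d/(2(1+\ln k))$, and let $\mathcal B$ consist of the discs whose root is exposed. If $H$ has $b$ exposed vertices, Lemma 3.4 gives $\varepsilon dn<\varepsilon dn/2+db/2$, that is, $b>\varepsilon n$. By Lemma 3.3, the fraction of exposed vertices in $G$ is at most
$$\frac{c}{\sqrt k}\left(1+\frac{2(1+\ln k)}{\varepsilon}\right).$$
This tends to $0$ as $k$ grows, and it is at most $\varepsilon/2$ for all $k$ beyond a threshold of order $\varepsilon^{-4}\log^2(1/\varepsilon)$. Take $\gamma=\varepsilon/2$. □

## 5 Conclusion

Each of the three properties is distinguished by counting one explicit kind of vertex: those in small components, those near triangles, and those that are exposed. Of planar graphs we used only that they are closed under subgraphs and disjoint unions, and that they satisfy Theorem 2.1. Any bound $n\rho(k)$ with $\rho(k)\ln k\to0$ could replace $cn/\sqrt k$ there, at the cost of a different radius. We have not tried to optimize the radius or the angle.
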